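# Fade Weight Decay Fast Enough and Keep Muon's Noise Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

Scaled weight decay makes the decay coefficient proportional to the learning rate. Apte proved that it keeps the stationarity guarantees of SGD and Muon, provided that the learning rates are square summable and the iterates stay bounded. We determine which decay schedules keep Muon's guarantee when nothing is assumed about the iterates. For a coefficient $\lambda_t$ that decreases to zero, the answer is governed by $\kappa=\limsup_t\lambda_t\sum_{s<t}\eta_s$. On matrices with at least three rows and columns, the worst-case noise floor of Muon equals its value without weight decay **if and only if $\kappa=0$**, and it is finite **if and only if $\kappa<\infty$**. For scaled weight decay these conditions read $\eta_t=o(t^{-1/2})$ and $\eta_t=O(t^{-1/2})$. When $\kappa=0$ the floor is exactly $\sigma\sqrt{r(1-\beta)/((1+\beta)B)}$, which improves the earlier bound by a factor $2\sqrt{1+\beta}$. We also remove the boundedness assumption for SGD, and show that without monotonicity both optimizers can diverge under square-summable learning rates.

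| $\eta_t=\eta_{\max}(t+1)^{-\alpha}$ | Muon floor in [1] | Muon floor $\Phi$, this paper | SGD gradient, this paper |
|---|---|---|---|
| $1/2<\alpha\le1$ | $\le2\sqrt{1+\beta}\,\nu$ for bounded iterates | $\Phi=\nu$ | $\to0$ almost surely |
| $\alpha=1/2$ | not covered | $\nu<\Phi\le(1+2\lambda\eta_{\max})\nu$ | $\to0$ on average |
| $1/3<\alpha<1/2$ | not covered | $\Phi=\infty$ | $\to0$ on average |
| $0<\alpha\le1/3$ | not covered | $\Phi=\infty$ | not determined |

**Table 1. Scaled weight decay $\lambda_t=\lambda\eta_t/\eta_{\max}$ has a sharp threshold for Muon.** The quantities $\Phi$ and $\nu$ are defined in (3). We assume $\sigma>0$ and $r\ge3$.

## 1 Introduction

Large language models are increasingly trained with Muon [2] and decoupled weight decay [3]. When the decay coefficient may vary, one step is

$$W_{t+1}=(1-\eta_t\lambda_t)W_t-\eta_tO_t,\tag{1}$$

where $\eta_t$ is the learning rate and $O_t$ is the orthogonalized momentum. A constant coefficient $\lambda$ asymptotically confines the weights to a spectral ball of radius $1/\lambda$, so minimizers outside that ball are missed. Scaled weight decay avoids this by taking $\lambda_t=q\eta_t$ with $q=\lambda/\eta_{\max}$. The rule was proposed by Defazio [4], and Apte [1] developed it for Muon under the name Muon-SW.

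The main guarantee for Muon-SW [1, Theorem 3.3] is

$$\limsup_{T\to\infty}\frac1{S_T}\sum_{t<T}\eta_t\,\mathbb E\|\nabla f(W_t)\|_*\le2\sigma\sqrt{\frac{(1-\beta)r}{B}},\qquad S_T=\sum_{t<T}\eta_t .\tag{2}$$

Here $\sigma^2/B$ bounds the gradient variance, $\beta$ is the momentum and $r$ is the smaller matrix dimension. The theorem assumes the Robbins–Monro conditions $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$ [5], together with $\sup_t\mathbb E\|W_t\|_F^2<\infty$. The last assumption already forces $\lambda_tW_t\to0$, so it excludes the regime in which decay can compete with the update. We therefore ask:

> *Which weight decay schedules leave the guarantee of Muon intact when nothing is assumed about the iterates?*

We answer this for all monotone vanishing schedules.

- **An exact condition.** Weight decay leaves the worst-case floor unchanged exactly when $\lambda_tS_t\to0$, and leaves it finite exactly when $\lambda_tS_t$ is bounded (Corollary 5). If $\lambda_tS_t\to\kappa$, the floor is multiplied by $\Theta(1+\kappa)$, with absolute constants.
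- **The optimal constant.** We divide the right side of (2) by $2\sqrt{1+\beta}$, about $2.8$ at $\beta=0.95$. No further improvement is possible for any $\beta$, matrix shape or schedule (Theorems 3 and 4).
- **The role of bounded iterates.** For both SGD and Muon, boundedness can be dropped from the theorems of [1] when the learning rate is monotone (Theorems 2 and 3). It cannot be dropped in general (Proposition 1).

The closest guarantees without bounded iterates [6, 7] take the decay small enough to be absorbed by the descent term. In [6], for instance, $\lambda S_T\le1/2$. Our upper bound allows every finite $\kappa$, and our lower bounds show that this range cannot be enlarged.

## 2 Vanishing Weight Decay and the Noise Floor

Fix $m,n$, $L>0$, $\sigma\ge0$, $B\ge1$ and $\beta\in[0,1)$, and let $r=\min(m,n)$. As in [1], a *problem* consists of:

- a function $f:\mathbb R^{m\times n}\to\mathbb R$ that is bounded below and $L$-smooth in the Frobenius norm;
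- a deterministic initial point $W_0$;
- stochastic gradients $G_t=\nabla f(W_t)+\xi_t$ with $\mathbb E[\xi_t\mid\mathcal F_t]=0$ and $\mathbb E[\|\xi_t\|_F^2\mid\mathcal F_t]\le\sigma^2/B$, where $\mathcal F_t$ is the history before step $t$.

Muon runs (1) with $M_{-1}=0$, $M_t=\beta M_{t-1}+G_t$ and $O_t=\operatorname{polar}(M_t)$. Here $\operatorname{polar}(U\Sigma V^\top)=UV^\top$ for a compact singular value decomposition, and $\operatorname{polar}(0)=0$. Thus $O_t$ maximizes $\langle M_t,O\rangle$ over $\|O\|_{\rm op}\le1$.

A *schedule* is a deterministic sequence $(\eta_t,\lambda_t)$ with

$$\eta_t>0,\quad \lambda_t\ge0,\quad \eta_t\lambda_t\le1,\quad \eta_t\to0,\quad\lambda_t\to0,\quad S_t\to\infty .$$

It is *monotone* if $\lambda_t$ is nonincreasing from some index on, so a warmup is allowed. We write

$$\kappa=\limsup_t\lambda_tS_t,\qquad Q_t=\sum_{s<t}\eta_s^2,\qquad \operatorname{Av}_T[a_t]=\frac1{S_T}\sum_{t<T}\eta_ta_t .$$

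The stationarity measure, the worst-case *noise floor* of a schedule, and the reference level are

$$\mathcal G_T=\operatorname{Av}_T\big[\mathbb E\|\nabla f(W_t)\|_*\big],\qquad \Phi=\sup_{\text{problems}}\ \limsup_{T\to\infty}\mathcal G_T,\qquad \nu=\sigma\sqrt{\frac{r(1-\beta)}{(1+\beta)B}} .\tag{3}$$

## 3 Convergence Theory

We first show that square summability does not make scaled decay harmless. We then treat SGD and Muon in turn. The longer proofs are in the appendix.

### 3.1 Scaled weight decay can diverge under the Robbins–Monro conditions

**Proposition 1.** *Let $q,L>0$ and $\beta\in[0,1)$. There are a nonnegative $L$-smooth function $f$ on $\mathbb R^{1\times2}$, an initial point, and learning rates with $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$, such that Muon with exact gradients and $\lambda_t=q\eta_t$ satisfies*

$$f(W_t)\to\infty,\qquad\|\nabla f(W_t)\|_F\to\infty .$$

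*The same statement holds for gradient descent.*

Hence Theorems 3.1 and 3.3 of [1] become false if their boundedness hypothesis is deleted. The schedule in Appendix A.1 consists of tiny steps with occasional larger ones. Each larger step shrinks the weights by a summable fraction, but the weights grow so fast that this moves them a long way.

### 3.2 Convergence of SGD without bounded iterates

Let $F:\mathbb R^d\to\mathbb R$ be $L$-smooth and bounded below by $F_{\inf}$. Let $x_0$ be deterministic and $x_{t+1}=x_t-\eta_t(g_t+\lambda_tx_t)$, where

$$\mathbb E[g_t\mid\mathcal F_t]=\nabla F(x_t),\qquad\mathbb E[\|g_t\|^2\mid\mathcal F_t]\le\sigma^2+\rho\|\nabla F(x_t)\|^2 .$$

**Theorem 2.** *For every monotone schedule with $\lambda_tQ_t\to0$, we have $\operatorname{Av}_T[\mathbb E\|\nabla F(x_t)\|^2]\to0$. If moreover $\sum\eta_t^2<\infty$, then $\nabla F(x_t)\to0$ almost surely and in mean square.*

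The proof is in Appendix A.2. Under Robbins–Monro learning rates, SGD therefore tolerates a coefficient that decreases to zero arbitrarily slowly. Muon does not.

### 3.3 The exact condition for Muon

**Theorem 3 (upper bounds).** *For every schedule and every problem:*

1. *If $\lambda_tS_t\to\kappa<\infty$, then $\limsup_T\mathcal G_T\le(1+\kappa)\nu$.*
2. *If the schedule is monotone and $\kappa<\infty$, then $\limsup_T\mathcal G_T\le e^{\kappa}\nu$.*
3. *If $\sup_t\mathbb E\|W_t\|_F^2<\infty$, then $\limsup_T\mathcal G_T\le\nu$.*

Part 3, whose proof does not use $\eta_t\lambda_t\le1$, contains (2).

**Theorem 4 (lower bounds).** *Let $\sigma>0$.*

1. *Every schedule has $\Phi\ge\nu$, even when only convex objectives are allowed.*
2. *If the schedule is monotone, $r\ge2$ and $0<\kappa<\infty$, then $\Phi>\nu$.*
3. *If the schedule is monotone and $r\ge3$, then $\Phi\ge\kappa\nu/12000$.*
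4. *If the schedule is monotone, $r\ge3$ and $\kappa=\infty$, then a single problem has $\limsup_T\mathcal G_T=\infty$.*

In parts 1 and 2 the noise depends on the history, as the model of [1] permits. In parts 3 and 4 it is a function of the current point and a fresh i.i.d. seed. The two theorems are proved in Appendices A.3–A.5.

**Corollary 5.** *Let $\sigma>0$ and $r\ge3$. Without weight decay, $\Phi=\nu$. For every monotone schedule,*

$$\Phi=\nu\iff\lambda_tS_t\to0,\qquad\qquad\Phi<\infty\iff\sup_t\lambda_tS_t<\infty .$$

*For Muon-SW with $q>0$ and eventually nonincreasing learning rates, these two conditions are $\eta_t=o(t^{-1/2})$ and $\eta_t=O(t^{-1/2})$. The first holds whenever $\sum\eta_t^2<\infty$.*

*Proof.* The value without decay and the two equivalences follow from Theorems 3 and 4. For Muon-SW, put $a=\limsup t\eta_t^2$. Monotonicity gives $S_t\ge(t-t_0)\eta_t$, so $\kappa\ge qa$. For $a'>a$ we have $S_t\le2\sqrt{a't}+O(1)$, so $\kappa\le2qa$. Finally, $t\eta_t^2\le2\sum_{s\ge t/2}\eta_s^2$ for large $t$. ∎

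Square summability is therefore not necessary either: learning rates of order $(t\log t)^{-1/2}$ keep the floor at $\nu$.

## 4 Weight Norms under Vanishing Weight Decay

The number $\kappa$ enters through the largest norm that Muon can reach. Define

$$R_0=\|W_0\|_{\rm op},\qquad R_{t+1}=(1-\eta_t\lambda_t)R_t+\eta_t,\qquad\theta=\limsup_t\lambda_tR_t .$$

By (1), $\|W_t\|_{\rm op}\le R_t$. Hence $\theta$ bounds the eventual strength of the decay relative to the update.

**Lemma 6.** *If $\lambda_tS_t\to\kappa<\infty$, then $\theta\le\kappa/(1+\kappa)$. If the schedule is monotone, then $\theta\le1-e^{-\kappa}$, where $e^{-\infty}=0$.*

*Proof.* For the first claim take $c>1/(1+\kappa)$ and put $D_t=R_t-cS_t$. For large $t$,

$$D_{t+1}=(1-\eta_t\lambda_t)D_t+\eta_t(1-c-c\lambda_tS_t)\le\max(D_t,0).$$

So $D_t$ is bounded above and $\theta\le c\kappa$. Let $c\downarrow1/(1+\kappa)$.

For the second claim, let $\lambda_t$ be nonincreasing from $t_0$ on. Unroll the recursion, use $\lambda_k\ge\lambda_t$ for $t_0\le k<t$, and telescope:

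$$\lambda_tR_t\le\lambda_tR_{t_0}+\sum_{s=t_0}^{t-1}\eta_s\lambda_t\prod_{s<k<t}(1-\eta_k\lambda_t)=\lambda_tR_{t_0}+1-\prod_{k=t_0}^{t-1}(1-\eta_k\lambda_t).$$

Since $\lambda_t\max_k\eta_k\to0$, the last product is at least $\exp(-(1+o(1))\lambda_tS_t)$. ∎

The lemma suggests why the floor grows. Biased update directions can raise the loss at a rate of order $\nu$. At the largest reachable norm, the outward speed is only about $1/(1+\kappa)$. The gained loss can then be spent slowly on an outward slope of order $(1+\kappa)\nu$. Appendix A.5 turns this picture into a proof, using a helix: noise drives two coordinates uphill around a circle while a third descends along the axis.

## 5 Related Work

Pethick et al. [9] and Chen, Li and Liu [10] interpret constant weight decay as a spectral norm constraint. The usual descent argument for normalized momentum is due to Cutkosky and Mehta [11] and was adapted to Muon in, for example, [12]. It charges the momentum error twice. Our Lemma 7 charges it once, by applying the familiar cancellation of unbiased noise to a delayed comparison direction. The variance factor $(1-\beta)/(1+\beta)$ is standard; see [13]. Li and Tan [14] obtain last-iterate convergence without weight decay by letting the momentum tend to one.

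Besides [1], the closest results are those of Wang et al. [6] and Chang et al. [7] for Muon, and of Li, Dong and Lin [8] for AdamW. They obtain stationarity for the original loss by keeping $\lambda_t\|W_t\|$ small, and our upper bound uses the same absorption step. They give finite-time rates, and [6, 7] cover Newton–Schulz iterations, which we do not. Their decay conditions are sufficient ones. We know of no earlier necessary condition on vanishing decay for Muon, or exact value of its worst-case floor.

Karimireddy et al. [15] showed that skewed noise can push a sign method uphill, and Do, Dereich and Jentzen [16] proved related non-convergence results for Muon. Our lower bounds show how weight decay amplifies this effect. The noise in Appendix A.4 is a matrix version of the discrete autoregressive process of Jacobs and Lewis [17]. Theorem 2 uses the regularized energy familiar from SGD with decaying Tikhonov regularization, studied for convex losses in [18], and a window argument in the spirit of [19].

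## 6 Conclusion and Future Work

For monotone vanishing weight decay, the product $\lambda_tS_t$ decides whether Muon's worst-case floor is unchanged, larger but finite, or infinite. This justifies Muon-SW for all monotone Robbins–Monro learning rates with no assumption on the trajectory. It also separates Muon from SGD.

Several questions remain. When $\lambda_tS_t$ is bounded but does not converge, we only place $\Phi/\nu$ between a multiple of $1+\kappa$ and $e^\kappa$. We have not completed the classification for $r\le2$, or shown that $\lambda_tQ_t\to0$ is necessary for SGD. Finally, our lower bounds use the exact polar factor and designed noise. They do not predict the size of the effect in language model training.

## References

[1] A. Apte. Scale weight decay and train better. arXiv:2607.23777, 2026.

[2] K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.

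[3] I. Loshchilov and F. Hutter. Decoupled weight decay regularization. ICLR, 2019.

[4] A. Defazio. Why gradients rapidly increase near the end of training. arXiv:2506.02285, 2025.

[5] H. Robbins and S. Monro. A stochastic approximation method. *Ann. Math. Statist.* 22, 1951.

[6] H. Wang, Y. Wu, M. Liwang, X. Yi and Y. Hong. Convergence of practical Muon. arXiv:2609.33152, 2026.

[7] D. Chang et al. On the convergence of Muon and beyond. arXiv:2509.15816.

[8] H. Li, Y. Dong and Z. Lin. On the $O(\sqrt d/K^{1/4})$ convergence rate of AdamW measured by $\ell_1$ norm. 2025.

[9] T. Pethick et al. Training deep learning models with norm-constrained LMOs. ICML, 2025.

[10] L. Chen, J. Li and Q. Liu. Muon optimizes under spectral norm constraints. 2025.

[11] A. Cutkosky and H. Mehta. Momentum improves normalized SGD. ICML, 2020.

[12] W. Shen et al. On the convergence analysis of Muon. 2025.

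[13] N. Mishra et al. SignMuon: Communication-efficient distributed Muon optimization. arXiv:2605.16311, 2026.

[14] P. Li and V. Y. F. Tan. Last-iterate stationarity of Muon with finitely many Newton–Schulz iterations. arXiv:2610.34158, 2026.

[15] S. P. Karimireddy, Q. Rebjock, S. Stich and M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. ICML, 2019.

[16] T. Do, S. Dereich and A. Jentzen. On MUON optimization: From non-convergence to an error analysis with Polar Express and the Newton–Schulz polynomial from implementations. arXiv:2608.04607, 2026.

[17] P. A. Jacobs and P. A. W. Lewis. Stationary discrete autoregressive-moving average time series generated by mixtures. *J. Time Ser. Anal.* 4, 1983.

[18] S. Kassing, S. Weissmann and L. Döring. Controlling the flow: Stability and convergence for stochastic gradient descent with decaying regularization. arXiv:2505.11434, 2025.

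[19] D. P. Bertsekas and J. N. Tsitsiklis. Gradient convergence in gradient methods with errors. *SIAM J. Optim.* 10, 2000.

[20] H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.

---

## Appendix A: Proofs of the Convergence Results

- A.1 proves Proposition 1, and A.2 proves Theorem 2.
- A.3 proves Theorem 3.
- A.4 proves parts 1 and 2 of Theorem 4, and A.5 proves parts 3 and 4.

Auxiliary symbols are local to each subsection. Throughout, $\bar M_t=(1-\beta)M_t$ and $\operatorname{clip}(z)=\max(-1,\min(1,z))$.

### A.1 Divergence under square-summable learning rates

**The objective.** Identify $\mathbb R^{1\times2}$ with $\mathbb C$, so that $\operatorname{polar}(M)=M/|M|$ for $M\neq0$. For $j\ge3$ let $z_j=(1+i)^j$ and $y_j=(1-j^{-2})z_{j-1}$. Let $A_j$ be the segment from $y_j$ to $z_j$, with length $|A_j|$ and unit direction $v_j$.

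These segments are far apart. The functional $\operatorname{Re}(z/z_j)-2\operatorname{Im}(z/z_j)$ is at least $1$ on $A_j$ and at most $1-(j+1)^{-2}$ on $A_{j+1}$. For $k\ge j+2$, we have $|z|\le|z_{k-1}|/\sqrt2$ on $A_j$ and $|z|\ge(1-k^{-2})|z_{k-1}|$ on $A_k$. So for a small absolute constant $c$ and $w_j=c\,2^{j/2}j^{-2}$, the $3w_j$-neighborhoods of the $A_j$ are disjoint, and $3w_j\le|z_j|/2$.

By mollification, choose smooth $\psi_j$ with values in $[0,1]$, equal to $1$ within distance $w_j$ of $A_j$ and to $0$ beyond distance $3w_j$, with $k$-th derivatives $O(w_j^{-k})$. Put

$$f(z)=\sum_{j\ge j_0}j\,\psi_j(z)\big(2|z_j|-\langle v_j,z\rangle\big)\ge0 .$$

The $j$-th term has Hessian $O(j^52^{-j/2})$, so $f$ is $L$-smooth for large $j_0$. At distance less than $w_j$ from $A_j$, we have $\nabla f=-jv_j$ and $f\ge j|z_j|/2$. Increase $j_0$ so that $j(1+q^{-1/2})<w_j$ for all $j\ge j_0$.

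**The schedule.** Start at $y_{j_0}$. Suppose that phase $j$ begins within distance $e_j=(j-j_0)(1+q^{-1/2})$ of $y_j$, and note that $e_j+1<w_j$. Take $N$ equal steps whose learning rates sum to $|A_j|$ for Muon, or to $|A_j|/j$ for gradient descent.

While the iterate stays within $w_j$ of $A_j$, the gradient is constant. The Muon direction then converges to $-v_j$ geometrically, uniformly in $N$, and the total displacement due to decay is $O(1/N)$. Hence for large $N$ the path stays within $e_j+1$ of $A_j$ and ends within $e_j+1$ of $z_j$. We also take $N$ so large that the squared learning rates of these steps sum to at most $j^{-2}$.

Now take one step with $\eta=q^{-1/2}/(j+1)$. It multiplies the iterate by $1-(j+1)^{-2}$ and adds a vector of length at most $q^{-1/2}$. The result lies within $e_{j+1}$ of $y_{j+1}$, which completes the induction.

The learning rates satisfy both Robbins–Monro conditions. Throughout phase $j$ we have $|\nabla f|=j$ and $f\ge j|z_j|/2$. ∎

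### A.2 Convergence of SGD

Put $h_t=\nabla F(x_t)+\lambda_tx_t$, $\xi_t=g_t-\nabla F(x_t)$ and $V_t=F(x_t)-F_{\inf}+\frac{\lambda_t}2\|x_t\|^2$. Then $\|\lambda_tx_t\|^2\le2\lambda_tV_t$, and so

$$\mathbb E[\|\xi_t\|^2\mid\mathcal F_t]\le\sigma^2+2\rho\|h_t\|^2+4\rho\lambda_tV_t.\tag{4}$$

Apply the descent lemma to the $(L+\lambda_t)$-smooth function $F+\frac{\lambda_t}2\|\cdot\|^2$. Using $\lambda_{t+1}\le\lambda_t$ and $\eta_t\to0$, we find a constant $C$ such that for $t\ge t_0$,

$$\mathbb E[V_{t+1}\mid\mathcal F_t]\le V_t-\tfrac12\eta_t\|h_t\|^2+C\eta_t^2(1+\lambda_tV_t).\tag{5}$$

Increase $t_0$ so that $C\lambda_t(1+Q_t)\le1/2$ for $t\ge t_0$, and let $A=\max(2C,\mathbb EV_{t_0})$. If $\mathbb EV_t\le A(1+Q_t)$, the last term of (5) has mean at most $A\eta_t^2$. By induction, this bound on $\mathbb EV_t$ holds for all $t\ge t_0$. It follows that

$$\mathbb E\|\lambda_tx_t\|^2\to0,\qquad\sum_{t<T}\eta_t\mathbb E\|h_t\|^2=O(1+Q_T)=o(S_T).$$

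This proves the first claim.

Now let $\sum\eta_t^2<\infty$. The Robbins–Siegmund theorem [20] states that if nonnegative adapted sequences satisfy $\mathbb E[V_{t+1}\mid\mathcal F_t]\le V_t-a_t+c_t$ with $\sum c_t<\infty$ almost surely, then $V_t$ converges and $\sum a_t<\infty$ almost surely. Applied to (5), it gives, almost surely,

$$\lambda_tx_t\to0,\qquad\varepsilon_t:=\sum_{s\ge t}\eta_s\|h_s\|^2\to0 .$$

By (4), the martingale $\sum\eta_t\xi_t$ is bounded in $L^2$, so it converges almost surely and in $L^2$.

For large $t$, choose $t'$ with $1\le S_{t'}-S_t\le2$. Some $s\in[t,t')$ has $\|h_s\|^2\le\varepsilon_t$. By smoothness and Cauchy–Schwarz,

$$\|\nabla F(x_t)\|\le\sqrt{\varepsilon_t}+\|\lambda_sx_s\|+L\Big(\sqrt{2\varepsilon_t}+\Big\|\sum_{t\le k<s}\eta_k\xi_k\Big\|\Big)\to0 .$$

The same argument with the norm $(\mathbb E\|\cdot\|^2)^{1/2}$ gives convergence in mean square. ∎

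### A.3 Upper bounds for Muon

Write $\nabla_t=\nabla f(W_t)$.

**Lemma 7 (alignment).** *If $\mathbb E\|W_{t+1}-W_t\|_F\to0$, then $\limsup_t\mathbb E\big[\|\nabla_t\|_*-\langle\nabla_t,O_t\rangle\big]\le\nu$.*

*Proof.* Decompose $\bar M_t=\nabla_t+b_t+Z_t$, where $Z_t=(1-\beta)\sum_{s\le t}\beta^{t-s}\xi_s$. Then $b_t=\beta(b_{t-1}+\nabla_{t-1}-\nabla_t)$, so $\mathbb E\|b_t\|_*\to0$. Orthogonality of martingale differences gives

$$\mathbb E\|Z_t\|_*\le(r\,\mathbb E\|Z_t\|_F^2)^{1/2}\le\nu .$$

Fix $k$ and let $P=\operatorname{polar}(\nabla_{t-k})$. We have $\langle\bar M_t,O_t-P\rangle\ge0$ and $\langle\nabla_t,P\rangle\ge\|\nabla_t\|_*-2\|\nabla_t-\nabla_{t-k}\|_*$. Therefore

$$\|\nabla_t\|_*-\langle\nabla_t,O_t\rangle\le\|Z_t\|_*-\langle Z_t,P\rangle+2\|b_t\|_*+2\|\nabla_t-\nabla_{t-k}\|_* .$$

The matrix $P$ is $\mathcal F_{t-k}$-measurable and $\mathbb E[Z_t\mid\mathcal F_{t-k}]=\beta^{k+1}Z_{t-k-1}$. Hence $|\mathbb E\langle Z_t,P\rangle|\le\beta^{k+1}\nu$, and the limit superior is at most $(1+\beta^{k+1})\nu$. Let $k\to\infty$. ∎

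*Proof of Theorem 3.* We have $\|W_{t+1}-W_t\|_F\le\eta_t(\sqrt r+\lambda_t\|W_t\|_F)$. The second moment of this bound is $O(\eta_t^2)$, by Lemma 6 in parts 1 and 2 and by hypothesis in part 3. The descent lemma and Lemma 7 give

$$\eta_t\mathbb E\|\nabla_t\|_*\le\mathbb E[f(W_t)-f(W_{t+1})]+\eta_t\big(\nu+o(1)+\lambda_t\mathbb E|\langle\nabla_t,W_t\rangle|\big).$$

In parts 1 and 2, $\lambda_t|\langle\nabla_t,W_t\rangle|\le\lambda_tR_t\|\nabla_t\|_*$. Sum over $t$, use the lower bound on $f$, and divide by $S_T$. This yields $\limsup\mathcal G_T\le\nu/(1-\theta')$ for every $\theta'\in(\theta,1)$, and Lemma 6 gives both claims.

In part 3, $|\langle\nabla_t,W_t\rangle|\le(\|\nabla f(0)\|_F+L\|W_t\|_F)\|W_t\|_F$ has bounded mean. Since $\lambda_t\to0$, the same summation gives $\limsup\mathcal G_T\le\nu$. ∎

### A.4 Optimality of the constant and necessity of $\kappa=0$

In all lower bounds, $W_0=0$, the noise is diagonal, and $f$ depends only on the $r$ diagonal entries. The iterates then stay diagonal, and the nuclear norm of the gradient is the $\ell_1$ norm of its diagonal. Each diagonal entry $x_t=(W_t)_{ii}$ satisfies

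$$x_t=-\sum_{s<t}\pi_{t,s}\operatorname{sign}(\bar M_s)_{ii},\qquad\pi_{t,s}=\eta_s\prod_{s<k<t}(1-\eta_k\lambda_k)\in[0,\eta_s],\qquad\sum_{s<t}\pi_{t,s}=R_t.\tag{6}$$

Multiplying $f$ and the noise by a common positive constant does not change the iterates, and the constructions below work for every $L>0$. In this subsection we may therefore assume $\nu=r$, that is, $\sigma^2/B=r(1+\beta)/(1-\beta)$.

**The noise.** Let $Y_t$ be independent mean-zero diagonal matrices with $\|Y_t\|_F^2\le r$, and set $Z_{-1}=0$. Using independent coins, let $Z_t=Z_{t-1}$ with probability $\beta$, and otherwise *refresh* to $Z_t=Y_t$. Define $\xi_t=(Z_t-\beta Z_{t-1})/(1-\beta)$. Then $\mathbb E[\xi_t\mid\mathcal F_t]=0$ and

$$(1-\beta)^2\,\mathbb E[\|\xi_t\|_F^2\mid\mathcal F_t]=\beta(1-\beta)\|Z_{t-1}\|_F^2+(1-\beta)\mathbb E\|Y_t\|_F^2\le(1-\beta^2)r .$$

So the noise is admissible. Moreover, $\bar M_t$ equals $Z_t$ plus a convex combination of $0$ and the true gradients up to time $t$.

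Put $o_t=-\operatorname{sign}(Z_t)_{ii}$ and $u_t=-\mathbb E\operatorname{sign}(Y_t)_{ii}$. Then $\mathbb E[o_t\mid\mathcal F_t]=\beta o_{t-1}+(1-\beta)u_t$. Consequently $|\operatorname{Cov}(o_s,o_t)|\le\beta^{|t-s|}$, and

$$\operatorname{Var}\Big(\sum_{s<t}\pi_{t,s}o_s\Big)=O(Q_t),\qquad\sum_{s<t}|\mathbb Eo_s-u_s|=O\Big(1+\sum_{0<s<t}|u_s-u_{s-1}|\Big).\tag{7}$$

Let $\tau$ be the time of the first refresh.

*Proof of Theorem 4, part 1.* Let $(Y_t)_{ii}=\pm1$ with equal probability. Fix $\epsilon\in(0,1/3)$ and $\ell\ge1/L$. Give the entry the convex loss $\phi_c$ with

$$\phi_c'(x)=(1-\epsilon)\operatorname{clip}((x-c)/\ell).$$

This loss is $L$-smooth and bounded below. Since $|\phi_c'|<1$, the momentum has the sign of $(Z_t)_{ii}$ for all $t\ge\tau$.

Choose $k$ with $\mathbb P(\tau>k)\le\epsilon$. Choose $N\ge1/\epsilon$ centers $c>S_k+\ell$ whose intervals $(c-\ell,c+\ell)$ are disjoint. On $\{\tau\le k\}$ the trajectory is the same for all these centers, because before $\tau$ it only sees the slope $-(1-\epsilon)$. So for each $T$, some center satisfies $\operatorname{Av}_T[\mathbb P(\tau\le k,\ |x_t-c|<\ell)]\le\epsilon$. For this center,

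$$\operatorname{Av}_T\big[\mathbb E|\phi_c'(x_t)|\big]\ge1-3\epsilon.\tag{8}$$

Given any infinite set of horizons, one center satisfies (8) for infinitely many of them. Using that center in all $r$ entries gives $\Phi\ge(1-3\epsilon)r$. Let $\epsilon\to0$. ∎

If $\sum\eta_t^2<\infty$, these iterates are bounded in mean square, by (7) and $\mathbb E\tau^2<\infty$. Thus $\nu$ is also optimal under the hypotheses of [1].

*Proof of Theorem 4, part 2.* We make two entries cross a sawtooth, slightly faster on the rising pieces than on the steeper falling pieces.

**Step 1: a reference path.** Choose $\delta\in(0,1/2)$ with $(1+\delta)(1-e^{-\kappa})<1-2\delta$, and put $\gamma=\min(1/4,\delta^4\kappa/24)$. On each interval $[(1+\gamma)^k,(1+\gamma)^{k+1})$ with $k\in\mathbb Z$, let $\chi=1$ on the first fraction $1/2+\gamma$ and $\chi=-1$ on the rest. Set $\chi(0)=1$.

The primitive $H(X)=\int_0^X\chi$ equals $2\gamma X$ at the endpoints of these intervals, and

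$$2\gamma X\le H(X)\le3\gamma X\qquad(X\ge0).$$

Define

$$X_0=0,\qquad X_{t+1}=X_t+\eta_t(1-p_t+\delta\chi_t),\qquad p_t=\lambda_tX_t,\quad\chi_t=\chi(X_t).$$

Then $0\le X_t\le(1+\delta)R_t$ and $X_t\le2S_t$. By Lemma 6 there is $t_0\ge1$ after which $\lambda_t$ is nonincreasing and $1-p_t\ge2\delta$. From then on, $\delta\eta_t\le X_{t+1}-X_t\le2\eta_t$. Only $O(\log S_T)$ steps before $T$ meet a jump of $\chi$, so

$$\sum_{t=t_0}^{T-1}\eta_t\Big(\chi_t+\frac\delta{1-p_t}\Big)=\sum_{t=t_0}^{T-1}\frac{H(X_{t+1})-H(X_t)}{1-p_t}+O(\log S_T).\tag{9}$$

We have $p_{t-1}-p_t\le X_{t-1}(\lambda_{t-1}-\lambda_t)$. Summation by parts therefore bounds the sum on the right of (9) by

$$\frac{3\gamma X_T}{2\delta}+\frac{3\gamma}{4\delta^2}\sum_{t_0<t<T}X_tX_{t-1}(\lambda_{t-1}-\lambda_t).$$

A second summation by parts bounds the last sum by $O(1)+\sum_{t_0<t<T}p_t(X_{t+1}-X_{t-1})\le O(1)+2X_T$. So the right side of (9) is at most $(6\gamma/\delta^2+o(1))S_T$.

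On the left we use $1/(1-p_t)\ge1+p_t$. Since $X_t\ge\delta(S_t-S_{t_0})$ and $\sum_{t<T}\eta_tS_t\sim S_T^2/2$, monotonicity gives $\operatorname{Av}_T[p_t]\ge(\delta/2-o(1))\lambda_TS_T$. Along a sequence $\mathcal T$ of horizons with $\lambda_TS_T\to\kappa$, we conclude that

$$\operatorname{Av}_T[\chi_t+\delta]\le\frac{6\gamma}{\delta^2}-\frac{\delta^2\kappa}2+o(1)\le-\frac{\delta^2\kappa}4+o(1).\tag{10}$$

**Step 2: the problem.** Let $0<\epsilon\le\gamma$ and $u_t=\epsilon(1+\delta\chi_t)$. With $u=u_t$, let the first two diagonal entries of $Y_t$ be $(1+u^2)^{-1/2}$ times

$$(1+u,\,u-1),\qquad(u-1,\,1+u),\qquad(u-1,\,u-1),$$

with probabilities $\frac{1-u}2$, $\frac{1-u}2$ and $u$. This pair has mean zero and squared norm at most $2$. For both entries $-\mathbb E\operatorname{sign}(Y_t)_{ii}=u_t$, in agreement with the notation of (7).

Put $c_\epsilon=1-2\epsilon^2$, which is smaller than $(1+u_t^2)^{-1/2}$, and fix $\ell\ge2/L$. Give both entries the loss $\phi$ defined by

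$$\psi(x)=c_\epsilon\big((1-\epsilon\delta)\chi(x/\epsilon)-\epsilon\big)\mathbf 1_{x\ge\ell},\qquad\phi'(x)=\frac1{2\ell}\int_{x-\ell}^{x+\ell}\psi .$$

This loss is $L$-smooth. It is bounded below because $\int_0^x\psi\ge c_\epsilon(2\gamma(1-\epsilon\delta)-\epsilon)x-O(1)$ for $x\ge0$, and the coefficient of $x$ is nonnegative.

The slopes of $\phi$ lie in $[-c_\epsilon(1+\epsilon-\epsilon\delta),\ c_\epsilon(1-\epsilon-\epsilon\delta)]$. Adding such a number cannot change the sign of a nonzero $(Z_t)_{ii}$. Since $\phi'(0)=0$, the entry and its momentum vanish before $\tau$. Therefore $x_t=\sum_{s<t}\pi_{t,s}o_s$ for all $t$.

**Step 3: the gain.** We also have $\epsilon X_t=\sum_{s<t}\pi_{t,s}u_s$, and $u_s$ changes $O(\log S_t)$ times before $t$. By (7), $\mathbb E|x_t-\epsilon X_t|=o(S_t)=o(X_t)$.

For small $\alpha>0$, let $J_\alpha$ be the union of the intervals $[(1-\alpha)z,(1+\alpha)z]$ over the jumps $z$ of $\chi$. Its intersection with $[X_{t_0},X_T]$ has length $O(\alpha S_T)$ and $O(\log S_T)$ components. Since $X_{t+1}-X_t\ge\delta\eta_t$, we get $\operatorname{Av}_T[\mathbf 1_{X_t\in J_\alpha}]\le O(\alpha)+o(1)$.

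At all other times, $X_t$ is at distance at least $\alpha X_t/2$ from every jump. At those times $|\phi'(x_t)|=c_\epsilon(1-\epsilon(\chi_t+\delta))$ with probability tending to one. Use (10) and let $\alpha\to0$ to obtain

$$\liminf_{T\in\mathcal T}\operatorname{Av}_T\big[\mathbb E|\phi'(x_t)|\big]\ge(1-2\epsilon^2)(1+\epsilon\delta^2\kappa/4).$$

Fix $\epsilon$ so small that the right side exceeds $1$. By (8), the other $r-2$ entries can each contribute arbitrarily close to $1$ along a subsequence of $\mathcal T$. Hence $\Phi>r=\nu$. ∎

### A.5 Growth of the floor and necessity of $\kappa<\infty$

*Proof of Theorem 4, part 3.* By part 1 we may assume $\kappa\ge8$. Fix a finite $K$ with $1\le K\le\kappa/8$. We use $r'=\lfloor r/3\rfloor\ge r/5$ identical blocks of three diagonal entries $(x,y_1,y_2)$. Each block has variance budget $\sigma_0^2=\sigma^2/(Br')$. Put $g=\sigma_0\sqrt{1-\beta}/160$.

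**Step 1: two skewed noises.** Let $\zeta_t=1-I_t/p$ and $\zeta_t'=1-I_t'/p'$, where all $I_t$ and $I_t'$ are independent Bernoulli variables with means $p$ and $p'$. These noises are bounded and centered, with variances at most $1/p$ and $1/p'$. A bar denotes the moving average, as in $\bar\zeta_t=(1-\beta)\sum_{s\le t}\beta^{t-s}\zeta_s$.

Take $p=1/(64Kk)$, with the integer $k$ so large that $\beta^k\le p/2$. Let $E_t$ be the event that $I_s=1$ for some $s\in(t-k,t]$. Then $\mathbb P(E_t)\le1/(64K)$, and $\bar\zeta_t\ge1/2$ outside $E_t$ for $t\ge k$.

Take $k'=\lceil5/(1-\beta)\rceil$ and $p'=1/(64k')$, so that $1/p'\le384/(1-\beta)$. Let $E_t'$ be the event that $(1-\beta)\sum_{s\le t}\beta^{t-s}I_s'/p'>1/2$. A union bound over the last $k'$ steps and Markov's inequality for the earlier ones give

$$\mathbb P(E_t')\le k'p'+2\beta^{k'}\le\tfrac1{64}+2e^{-5}\le\tfrac1{32} .$$

Outside $E_t'$ we have $\bar\zeta_t'\ge1/2-\beta^{t+1}$.

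**Step 2: the helix.** Let $h$ be smooth, with $h(z)=z$ on $[-2,2]$, $0\le h'\le1$, and $h'=0$ outside $[-3,3]$. For $\ell,\omega>0$ define

$$e(x)=(\cos\omega x,\sin\omega x),\qquad y^*(x)=K\int_0^xe,\qquad d=y-y^*(x),$$

$$f_K(x,y)=g\ell\sum_{i=1}^2e_i(x)\,h(d_i/\ell).$$

This function and its gradient are bounded, $|\partial_{y_i}f_K|\le g$, and

$$\Big|\partial_xf_K+gK\sum_ie_i^2\,h'(d_i/\ell)\Big|\le6g\ell\omega.\tag{11}$$

Its Hessian is $O\big(g(K^2/\ell+K\omega+\ell\omega^2)\big)$. Put $a=\sigma_0\sqrt{p/2}$. Choose $\ell$ large and then $\omega$ small, so that $f_K$ is $L/2$-smooth and $6g\ell\omega\le\min(a/4,gK/2)$. By (11) and $e_1^2+e_2^2=1$,

$$\partial_xf_K\le a/4\ \text{ everywhere},\qquad|\partial_xf_K|\ge gK/2\ \text{ if }|d_1|,|d_2|\le2\ell.\tag{12}$$

The noise in the block is

$$\xi_t=\big(-a\zeta_t,\ \ 4g\operatorname{clip}(d_{1,t}/\ell)\zeta_t',\ \ 4g\operatorname{clip}(d_{2,t}/\ell)\zeta_t'\big).$$

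Its conditional variance is at most $a^2/p+32g^2/p'\le(0.5+0.48)\sigma_0^2$, so it is admissible.

By Lemma 6, $\lambda_t\|W_t\|_{\rm op}\le1+o(1)$, so every step has length $O(\eta_t)$. The gradient and the noise coefficients are bounded and Lipschitz. Hence, uniformly over sample paths, the momentum of the block is

$$\bar M_t=\nabla f_K(x_t,y_t)+\big(-a\bar\zeta_t,\ 4g\operatorname{clip}(d_{1,t}/\ell)\bar\zeta_t',\ 4g\operatorname{clip}(d_{2,t}/\ell)\bar\zeta_t'\big)+o(1).\tag{13}$$

For large $t$ this has two consequences:

- **(A)** Outside $E_t$, the $x$-momentum is negative.
- **(B)** Outside $E_t'$, the $y_i$-momentum has the sign of $d_{i,t}$ whenever $|d_{i,t}|\ge\ell$.

**Step 3: the axial coordinate moves slowly.** By (A), outside $E_t$ we have $x_{t+1}-x_t=\eta_t(1-\lambda_tx_t)\ge-o(\eta_t)$. On $E_t$ the increment is at least $-(2+o(1))\eta_t$. The total variation is $x_T$ plus twice the sum of the negative parts, so

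$$\sum_{t<T}\mathbb E|x_{t+1}-x_t|\le R_T+\Big(\frac1{16K}+o(1)\Big)S_T.\tag{14}$$

**Step 4: the iterate stays near the helix.** Let $V(0)=0$ and $V'(z)=\operatorname{sign}(z)\min\{1,(|z|/\ell-1)_+\}$. Then $V\ge0$, $|V'|\le1$, $zV'(z)\ge0$, and $V'$ is Lipschitz. The increment of $d_i$ is

$$-\eta_t\operatorname{sign}(\bar M_t)_{y_i}-\eta_t\lambda_t\big(d_{i,t}+y_i^*(x_t)\big)-\big(y_i^*(x_{t+1})-y_i^*(x_t)\big)=O(\eta_t).$$

The function $y_i^*$ is bounded and $K$-Lipschitz, and $\lambda_t\to0$. Together with (B), this gives

$$V(d_{i,t+1})\le V(d_{i,t})-\eta_t\mathbf 1_{|d_{i,t}|\ge2\ell}+2\eta_t\mathbf 1_{E_t'}+K|x_{t+1}-x_t|+o(\eta_t).$$

Take expectations, sum, and use (14):

$$\operatorname{Av}_T\big[\mathbb P(|d_{i,t}|\ge2\ell)\big]\le\frac18+\frac{KR_T}{S_T}+o(1).$$

Along horizons with $\lambda_TS_T\to\kappa$, Lemma 6 gives $R_T/S_T\le1/\kappa+o(1)$, so the right side is at most $1/4+o(1)$. Thus $|d_1|,|d_2|\le2\ell$ holds with averaged probability at least $1/2-o(1)$. By (12), each block contributes at least $gK/4-o(1)$ to $\mathcal G_T$. Therefore

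$$\Phi\ge\frac{r'gK}4\ge\frac{K\nu}{640\sqrt5}.$$

Take $K=\kappa/8$ if $\kappa$ is finite, and let $K\to\infty$ otherwise. ∎

*Proof of Theorem 4, part 4.* We join these examples along the $x$-axis of one block. For $j\ge1$ take the construction with $K=2^j$, and add a constant to make its loss $f_j$ nonnegative. Denote its noise by $\xi^{(j)}$, its constant $a$ by $a_j$, and its events $E_t$ by $E_t^{(j)}$. The seeds are independent for different $j$. Put

$$f=\sum_j\psi_j(x)f_j,\qquad\xi_t=\sum_j\psi_j(x_t)\xi_t^{(j)}.$$

Here $(\psi_j)$ is a smooth partition of unity that passes from $\psi_j=1$ to $\psi_{j+1}=1$ on successive disjoint intervals. The noise is admissible by convexity of the squared norm. Each $f_j$ is bounded and has bounded gradient. So if the transitions are slow enough, wherever they are placed, then $f$ is $L$-smooth and $\partial_xf\le\frac13\sum_j\psi_ja_j$.

We place the transitions inductively. Suppose that the first $J-1$ are placed, and consider the truncated problem in which $\psi_J=1$ on a half-line $[b_J,\infty)$. As in (13), its $x$-momentum is at most

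$$\sum_{j\le J}\psi_j(x_t)\,a_j\big(\tfrac13-\bar\zeta_t^{(j)}\big)+o(1).$$

For large $t$ this is negative outside $D_t=\bigcup_{j\le J}E_t^{(j)}$, and $\mathbb P(D_t)\le1/64$. By (6),

$$x_t\ge\sum_{s<t}\pi_{t,s}(1-2\cdot\mathbf 1_{D_s})-O(1).$$

The sum has mean at least $R_t/2$. Its variance is $O(R_t)$, because $D_s$ and $D_{s'}$ are independent once $|s-s'|$ exceeds a fixed number.

Moreover $R_t\to\infty$. Indeed, for any $N$, once $\lambda_t\le1/(2N)$ the sequence $R_t$ gains at least $\eta_t/2$ per step until it reaches $N$, and it never falls below $N$ afterwards. Chebyshev's inequality now gives $\mathbb P(x_t<b_J)\to0$.

Properties (A) and (B) for $K=2^J$ therefore hold in the truncated problem after we add the event $\{x_t<b_J\}$, of probability $o(1)$, to both exceptional events. Steps 3 and 4 apply unchanged, and $\nabla f=\nabla f_J$ on $\{x\ge b_J\}$. We obtain a horizon $T_J\ge J$ with $\mathcal G_{T_J}\ge2^Jg/5$.

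Place the next transition beyond $\max(b_J,S_{T_J})+1$. Since $|x_t|\le S_t$, neither this transition nor any later one affects the first $T_J$ steps. The final problem thus has $\mathcal G_{T_J}\ge2^Jg/5$ for every $J$. ∎
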